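# Accurate, Trusted, Human-level Reasoning for Finite-State Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Panigrahy and Sharan showed that a person who trusts an accurate AI system can prove the answers to instances that the system cannot solve, or can solve only in exponential time. We show that for finite-state tasks, such as satisfiability and propositional planning, this limitation is governed by the problem of time versus space. Assume the standard hypothesis that $\mathsf E$ cannot be simulated in subexponential space, even infinitely often. Then every task in $\mathsf{PSPACE}$ has a deterministic polynomial-time system that never errs and accepts every proof of length up to $N$, including proofs that use its code, its observed answers, and its own accuracy as an axiom. The system is $O(\log N)$ bits long and can be sampled efficiently. Conversely, the existence of such systems for planning implies the hypothesis. We also prove, with no hypothesis, that trust gives an exponential advantage on a task $L$ only if $\mathsf{EXP}\subseteq\mathsf{NP}^L$. For planning, it does so exactly when $\mathsf{PSPACE}=\mathsf{EXP}$. Our main tool is a pseudorandom off-switch that the system almost never uses, but whose use no short argument can rule out.

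## 1 Introduction

An AI system used for verification or planning should make no false claims, its users should be able to rely on this, and it should reason as well as they do. Panigrahy and Sharan (2025) proved that these requirements conflict. They construct a program that halts exactly when the system declares that it does not halt. Anyone who assumes that the system is accurate can conclude that the program runs forever, but the system cannot say so. A time-bounded version gives the person an exponential advantage on a decidable task.

These instances have enough memory to run the system. Many tasks for which we want reliable systems give an instance much less room. In satisfiability, propositional planning and the verification of sequential circuits, a state is no larger than the description of the instance. Does trust still give people an advantage on these tasks? It is not enough to observe that one diagonal argument stops working, since a person may use the assumption of accuracy in any proof whatsoever.

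We answer this question by reducing it, in both directions, to a standard question of complexity theory. We first give the definitions. A *task* is a function $L:\{0,1\}^*\to\{0,1\}$. An *input* is a pair $w=\langle x,\pi\rangle$ of an instance $x$ and a possibly empty *argument* $\pi$.

**Definition 1.1 (System and accuracy).** A *system* is a deterministic program that outputs $0$, $1$ or $\bot$ (abstention) on every input. An output on $\langle x,\pi\rangle$ is *wrong* if it equals $1-L(x)$. The system is *accurate* if none of its outputs is wrong. We identify a system $A$ with its code, whose length is $|A|$.

Supplying an argument separates the value of trust from the difficulty of finding proofs. It also agrees with the model of Panigrahy and Sharan, where a system need only succeed with nonzero probability and can therefore guess $\pi$. Section 4 treats deterministic systems that receive no argument.

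**Definition 1.2 (Trusting reasoner).** A *reasoner* is a deterministic polynomial-time algorithm $H$ that receives a string $e$ and an input $w$, and outputs $0$, $1$ or $\bot$. It may consult an oracle on inputs of total length less than $|w|$. Both bounds hold for every $e$ and every oracle. For a system $A$, write
$$H[A](w)=H^A(A,w).$$
The reasoner is *trusting* if $H[A]$ is accurate whenever $A$ is accurate. It is *non-consulting* if it never uses its oracle.

The main example is a proof checker. Let $S$ be Peano arithmetic together with any finite set of true sentences. An argument lists observations "$A(w_i)=a_i$" and derives "$L(x)=b$" from $S$, the observations, and the axiom "$A$ is accurate". The reasoner confirms the observations by consulting $A$, checks the derivation, and outputs $b$. Thus the person knows all of the code, trusts the system on all inputs, and can use it for the cost of writing down the questions.

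**Definition 1.3 (Human-level reasoning).** A system $A$ is *human-level for $H$ up to $N$* if $A(w)=H[A](w)$ for every input of length at most $N$.

For the proof checker, the obvious candidate is a program that runs $H$ on its own code. This program is inaccurate, by Gödel's second theorem: its accuracy implies the consistency of the very theory that assumes its accuracy. We repair it using the following hypothesis. Recall that $\mathsf E=\mathsf{DTIME}(2^{O(m)})$.

**Definition 1.4 (Time–space hypothesis).** The *time–space hypothesis* states that there are $K\in\mathsf E$ and $\epsilon>0$ such that every algorithm using space $O(2^{\epsilon m})$ fails to decide $K$ at all sufficiently large input lengths $m$.

This is a standard assumption in derandomization (Miltersen, 2001; Antunes and Fortnow, 2009). Below, *planning* means plan existence in propositional STRIPS, which is $\mathsf{PSPACE}$-complete (Bylander, 1994). Our main result is the following equivalence.

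**Theorem 1.5.** *The following statements are equivalent.*

1. *The time–space hypothesis holds.*
2. *For every task $L\in\mathsf{PSPACE}$ and every trusting reasoner $H$, there is a constant $k$ with the following property. For every $N\ge2$, some accurate system of length at most $k\log N$ is human-level for $H$ up to $N$ and runs in time $(n+\log N)^k$ on inputs of length $n$.*
3. *Statement 2 holds when $L$ is planning and $H$ is non-consulting.*

The system in statement 2 is accurate at every length, and it matches the reasoner up to a length exponential in its own size. It is obtained by appending a random seed to a fixed program (Theorem 3.5). Section 5 removes the bound $N$ by letting the program read $O(\log n)$ public random bits.

Our second result needs no hypothesis and applies to every task. It shows that an exponential advantage from trust arises only when the task can encode exponential-time computation.

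**Definition 1.6 (Exponential trust gap).** A task has an *exponential trust gap* if there are a non-consulting trusting reasoner $H$ and an integer $c$ such that the following holds. For every accurate $A$ and every $t\ge2$, there is an input of length at most $(|A|+\log t)^c$ on which $H[A]$ outputs a bit, but $A$ does not output a bit within $t$ steps.

**Theorem 1.7.** *Every task that is $\mathsf{EXP}$-hard under polynomial-time many-one reductions has an exponential trust gap. Conversely, if $L$ has an exponential trust gap, then $\mathsf{EXP}\subseteq\mathsf{NP}^L$. In particular, planning has such a gap if and only if $\mathsf{PSPACE}=\mathsf{EXP}$, and satisfiability has none unless $\mathsf{EXP}=\Sigma_2^p$.*

The first sentence of the theorem is the time-bounded result of Panigrahy and Sharan, restated in our notation.

## 2 Related Work

**Machines that trust themselves.** Reinhardt (1985) showed that an idealized mechanical knower cannot know both its code and its soundness. Carlson (2000) and Alexander (2014) construct machines that give up the first and the second, respectively. Willard (2001) obtains self-verifying theories by weakening arithmetic. Yudkowsky and Herreshoff (2013) discuss the obstacle for AI agents, and Critch (2016) studies Löb's theorem for proofs of bounded length. We keep the code, the soundness axiom and full arithmetic, and restrict the conclusions to a task in $\mathsf{PSPACE}$.

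**Finite consistency and jump operators.** Pudlák (2017) surveys conjectures to the effect that trusting a theory gives superpolynomially shorter proofs of finite statements. Hrubeš (reported there) and Freund and Pakhomov (2017) show that certain other unprovable axioms give no such speedup. A *jump operator* turns a sound proof system into a stronger sound one (Khaniki, 2024), so it resembles a trusting reasoner that always gains something. Building on Messner (1999), Egidy (2026) shows that sets hard for $\mathsf{coNE}$ have computable jump operators.

The closest precursor of our construction is Egidy's oracle relative to which the tautologies have no computable jump operator. There, a proof system computes its own jump, and a code word in the oracle decides whether it simulates that jump. Our off-switch plays the role of the code word. We have no oracle to design, so the switch must be a deterministic computation that the reasoner can inspect.

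**Creative sets.** Letting a self-referential program switch on according to an unrelated computation goes back to Myhill's (1955) proof that creative sets are complete. Wang (1991) developed polynomial-time versions. The converse in Theorem 1.7 adapts this argument to gap instances that need not be efficiently constructible. Theorem 1.5 needs more, because one system must keep up at exponentially many lengths, with polynomial overhead, while the reasoner watches it answer.

**Hardness and randomness.** We use the generator of Impagliazzo and Wigderson (1997), as relativized by Klivans and van Melkebeek (2002). The connection between the time–space hypothesis and circuit lower bounds is known (Miltersen, 2001), and follows Meyer's argument in Karp and Lipton (1980). We include its proof because our converse uses the underlying procedure.

## 3 Technical Results

We fix a universal programming language with polynomial simulation overhead. Data and subroutines can be embedded in a program with a linear increase in length. A program can read its own code, including any data appended to it, as in Kleene's recursion theorem. Pairs are encoded so that $|x|+|\pi|<|\langle x,\pi\rangle|=O(|x|+|\pi|+1)$. Logarithms are in base two.

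### 3.1 Exponential trust gaps

We first put the diagonal argument in a form that we will use twice. Let $M_0$ be the following one-tape machine. On a string $u=0\cdots01p$ of length $m$, it simulates the program $p$ on $u$ for $2^m$ steps, and accepts if $p$ outputs $0$. It rejects in all other cases. It runs in time $2^{O(m)}$.

A *translation* for $L$ is a map $(u,j)\mapsto x(u,j)$, computable in time polynomial in $|u|+2^j$, such that
$$L(x(u,j))=1\quad\Longrightarrow\quad M_0\text{ accepts }u.$$
Given a translation, put $w(u,j)=\langle x(u,j),\langle u,1^{2^j}\rangle\rangle$.

**Lemma 3.1.** *For every translation there are a non-consulting trusting reasoner $H_0$ and an integer $a\ge1$ with the following property. For every accurate $A$, every $j\ge0$ and every $m\ge a(|A|+j+1)$, there is $u\in\{0,1\}^m$ such that:*

1. *$|w(u,j)|\le(m+2^j)^a$ and $H_0[A](w(u,j))=0=L(x(u,j))$;*
2. *if $A$ outputs a bit on $w(u,j)$ within $2^{m/a}$ steps, then $M_0$ accepts $u$.*

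*Proof.* Let $p_{e,j}$ be the program that, given $u$, runs $e$ on $w(u,j)$ and returns its output. Its length is $O(|e|+j+1)$. The reasoner $H_0(e,w)$ outputs $0$ if $w=w(u,j)$ for some $u=0\cdots01p_{e,j}$, and abstains otherwise. This takes polynomial time, because $u$ and $1^{2^j}$ can be read from $w$.

Suppose that $A$ is accurate and $H_0[A]$ outputs $0$ on $w(u,j)$. If $L(x(u,j))=1$, then $M_0$ accepts $u$. Hence $A(w(u,j))=0$, which is wrong. So $L(x(u,j))=0$, and $H_0$ is trusting.

For large $a$, we can pad $p_{A,j}$ to a string $u$ of length $m$, and item 1 holds. In item 2, the bit must be $0$ by accuracy. Then $p_{A,j}$ outputs $0$ on $u$ in time bounded by a fixed polynomial in $m+2^{m/a}$. Since $m\ge a$, this is at most $2^m$ when $a$ is large enough. ∎

**Proof of Theorem 1.7.** Suppose $L$ is $\mathsf{EXP}$-hard. Let $x(u,j)$ be the image of $u$ under a reduction from the language of $M_0$ to $L$. Apply Lemma 3.1 with $j=0$ and $m=a(|A|+1+\lceil\log t\rceil)$. The resulting input has length polynomial in $|A|+\log t$, and $H_0[A]$ answers it. Since $L(x(u,0))=0$, the machine $M_0$ rejects $u$. By item 2, $A$ does not answer within $t$ steps.

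Conversely, let $H$ and $c$ witness a gap. By padding, it suffices to put every $K\in\mathsf E$ in $\mathsf{NP}^L$. For $v\in\{0,1\}^m$, set $N=m^{2c}$ and define
$$A_v(w)=\begin{cases}H(A_v,w)&\text{if }|w|\le N\text{ and }v\in K,\\ \bot&\text{otherwise.}\end{cases}$$
The code of $A_v$ contains $v$ and an algorithm for $K$. It has length $O(m)$ and can be written down in polynomial time. On inputs of length at most $N$ it halts within $t=2^{O(m)}$ steps. For large $m$, therefore, $(|A_v|+\log t)^c\le N$. We claim that for these $m$,
$$v\in K\iff H[A_v]\text{ is wrong on some input of length at most }N.$$

If $v\notin K$, then $A_v$ always abstains. It is accurate, so $H[A_v]$ is accurate too. If $v\in K$ and the right side fails, then $A_v$ is again accurate. It also answers, within $t$ steps, every input of length at most $N$ that $H[A_v]$ answers. This contradicts the gap and proves the claim.

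The right side can be verified by guessing the input and making one query to $L$. Thus $K\in\mathsf{NP}^L$. The last assertions follow from $\mathsf{NP}^{\mathsf{PSPACE}}=\mathsf{PSPACE}$ and $\mathsf{NP}^{\mathrm{SAT}}=\Sigma_2^p$. ∎

### 3.2 Time, space and pseudorandomness

A *QBF-circuit* is a Boolean circuit that may have gates deciding the truth of quantified Boolean formulas. Its size counts gates and wires. Every language in $\mathsf{PSPACE}$ has QBF-circuits of polynomial size. The next two lemmas are proved in Appendix A.

**Lemma 3.2.** *Let $M$ be a one-tape machine running in time $2^{O(m)}$. There are a language $\mathrm{Tab}_M\in\mathsf E$, integers $b,d$, and an algorithm $\mathrm{Cert}_M(u,s)$ using space $(|u|+s)^d$, such that:*

1. *$\mathrm{Cert}_M(u,s)$ outputs either the correct value $M(u)$ or "fail";*
2. *it does not fail if $\mathrm{Tab}_M$ has a QBF-circuit of size at most $s$ at some length $m'$ with $\lfloor m'/b\rfloor=|u|\ge1$.*

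**Lemma 3.3.** *The time–space hypothesis holds if and only if, for some $\alpha>0$, some language in $\mathsf E$ requires QBF-circuits of size greater than $2^{\alpha m}$ at every sufficiently large length $m$.*

**Theorem 3.4 (Impagliazzo and Wigderson, 1997; Klivans and van Melkebeek, 2002).** *Assume the circuit lower bound in Lemma 3.3. There are a constant $g$ and an algorithm that, for every sufficiently large $s$, prints in time $s^g$ a list of $s$-bit strings with the following property. For every QBF-circuit of size at most $s$, the fraction of the list that it accepts is within $1/s$ of its acceptance probability on a uniform string.*

A circuit with fewer than $s$ inputs is applied to prefixes of the listed strings.

### 3.3 Constructing the system

We prove a stronger form of the implication from statement 1 to statement 2. It shows that most seeds work, and it tolerates reasoners that err with small probability over the choice of the system.

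**Theorem 3.5.** *Assume the time–space hypothesis. Let $L\in\mathsf{PSPACE}$ and let $H$ be any reasoner. There is a constant $C$ such that the following holds for all $N\ge2$ and $0<\delta\le1/2$. Put*
$$\ell=C\lceil\log(N/\delta)\rceil,\qquad r=\lceil\log(2/\delta)\rceil.$$
*There are systems $A_z$, for $z\in\{0,1\}^{r\ell}$, that have length $O(r\ell)$, can be written down in time $\ell^{O(1)}$, and run in time $(n+\ell)^{O(1)}$. If*
$$\Pr_z\big[A_z\text{ is accurate and }H[A_z]\text{ is not}\big]\le2^{-2\ell},\tag{1}$$
*then with probability at least $1-\delta$ over uniform $z$, the system $A_z$ is accurate and human-level for $H$ up to $N$.*

For a trusting reasoner the probability in (1) is zero. Taking $\delta=1/2$ therefore gives statement 2 of Theorem 1.5.

> **Sketch of the argument.** The system imitates the reasoner, except that a *guard* shuts it down at length $n$ if part of its seed belongs to a small pseudorandom set $K_n$.
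>
> - Suppose the imitation would first err at length $n$, and the guard first fires at length $n$. Then the system is accurate and the reasoner errs, which is impossible.
> - So the seeds that would first err at length $n$ avoid $K_n$.
> - These seeds can be recognized in small space without computing $K_n$. By pseudorandomness, they are rare.
> - Most seeds therefore neither cause an error nor fire the guard.

**Proof of Theorem 3.5.** We define the system in three steps and then bound its probability of failure.

*The unguarded computation.* For every string $e$, define $U_e$ by recursion on input length:
$$U_e(w)=H^{U_e}(e,w).$$
Queries have positive lengths that sum to less than $|w|$. By induction, evaluating $U_e(w)$ makes at most $|w|$ calls to $H$. It therefore takes time bounded by a polynomial in $|e|+|w|$ that depends only on $H$. In particular, this bound does not depend on the running time of the program $e$.

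*The constants.* Let $\mathcal T$ be the set of tuples $(P,1^\ell,1^r,1^n,i,v,y)$, with $\ell$ even, $1\le i\le r$ and $v,y\in\{0,1\}^\ell$, that satisfy the following condition:

> Among all $z=(z_1,\ldots,z_r)\in(\{0,1\}^\ell)^r$ with $z_i=y\oplus v$, at least an $r2^{-\ell/2}$ fraction are such that the shortest input on which $U_{Pz}$ is wrong has length $n$.

Here $Pz$ is the concatenation of $P$ and $z$. By enumerating the seeds and the inputs of length at most $n$, we can decide $\mathcal T$ in polynomial space. So $\mathcal T$ has QBF-circuits of size $O(q^{c_0})$ at length $q$, for an integer $c_0\ge1$ depending only on $H$ and $L$. Set $c=c_0+1$.

We choose $C$ last, as a sufficiently large even integer. We have $\ell\ge C$, $r\le\ell$ and $N/\delta\le2^{\ell/C}$. Using $N+\ell\le N\ell$, we can thus ensure that
$$N(N+\ell)^{cg}\le2^{\ell/2}\qquad\text{and}\qquad(Nr^2+r)2^{-\ell/2}\le\delta/2.\tag{2}$$

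*The guard.* For $1\le n\le N$, let $s_n=(n+\ell)^c$. Let $G_n\subseteq\{0,1\}^\ell$ be the set of $\ell$-bit prefixes of the list in Theorem 3.4 for $s=s_n$. By (2), $\sum_{n\le N}|G_n|\le2^{\ell/2}$. Define, in increasing order of $n$,
$$K_n=G_n\oplus v_n,$$
where $v_n$ is the lexicographically first string that makes $K_n$ disjoint from $K_{<n}=\bigcup_{n'<n}K_{n'}$.

At most $|G_n|\,|K_{<n}|$ shifts are excluded. This number is at most $2^\ell/4$, and it is also polynomial in $n+\ell$. So $v_n$ exists, and $K_1,\ldots,K_n$ can be listed in time $(n+\ell)^{O(1)}$. The union of all the $K_n$ has density at most $2^{-\ell/2}$ in $\{0,1\}^\ell$.

We say that the guard *fires at $n$* if some block $z_i$ of the seed lies in $K_n$.

> **Algorithm 1: the system $A_z$, on input $w$**
>
> 1. If $|w|>N$, return $\bot$.
> 2. If the guard fires at some $n\le|w|$, return $\bot$.
> 3. Let $e$ be the code of this program, and return $U_e(w)$.

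The code of $A_z$ is $Pz$, where $P$ consists of a fixed text followed by $N,\ell,r$ in binary. The fixed text depends on $H$, $c$ and the generator, but not on $C$. We take $C$ larger than its length, so that $|P|=O(\ell)$ with an absolute implied constant. The claims about length and running time follow.

Let $B_n$ be the set of seeds $z$ for which the shortest input on which $U_{A_z}$ is wrong has length $n$.

**Lemma 3.6.** *If $z\in B_n$ and the guard first fires at $n$, then $A_z$ is accurate and $H[A_z]$ is not.*

*Proof.* The system $A_z$ agrees with $U_{A_z}$ below length $n$, where neither is wrong, and abstains from length $n$ onwards. So it is accurate. On an input of length $n$, every query of $H$ is shorter than $n$, and receives the same answer from $A_z$ as from $U_{A_z}$. Hence $H[A_z]$ agrees with $U_{A_z}$ at length $n$, and is wrong on some input. ∎

For $n\le N$ and $i\le r$, define
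$$Q_{n,i}=\big\{y\in\{0,1\}^\ell:\ \Pr[z\in B_n\mid z_i=y]\ge r2^{-\ell/2}\big\}.$$

**Lemma 3.7.** *Under (1), each $Q_{n,i}$ has density at most $1/s_n$.*

*Proof.* We first show that $Q_{n,i}\cap K_n=\emptyset$. Suppose that $y$ belongs to both sets, and condition on $z_i=y$. The probability that some other block lies in $K_{<n}$ is at most $(r-1)2^{-\ell/2}$. Also $y\notin K_{<n}$, by disjointness. So with conditional probability at least $2^{-\ell/2}$, the seed belongs to $B_n$ and the guard first fires at $n$. By Lemma 3.6, the probability in (1) is at least $2^{-\ell}\cdot2^{-\ell/2}$, a contradiction.

It follows that $Q_{n,i}\oplus v_n$ is disjoint from $G_n$. A string $y$ belongs to this shifted set exactly when $(P,1^\ell,1^r,1^n,i,v_n,y)\in\mathcal T$. The tuple has length $O(n+\ell)$. Fixing everything except $y$ gives a QBF-circuit of size $O((n+\ell)^{c_0})$, with an implied constant independent of $C$. For large $C$ this size is at most $s_n$. The circuit accepts no element of $G_n$, so by Theorem 3.4 it accepts at most a $1/s_n$ fraction of all strings. ∎

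If $z\in B_n$, then either $z_i\in Q_{n,i}$ for every $i$, or $z_i\notin Q_{n,i}$ for some $i$. The first event has probability at most $s_n^{-r}$, since the blocks are independent. For each $i$, the definition of $Q_{n,i}$ gives $\Pr[z\in B_n\text{ and }z_i\notin Q_{n,i}]\le r2^{-\ell/2}$. Therefore
$$\Pr[z\in B_n]\le s_n^{-r}+r^2\,2^{-\ell/2}.$$
Since $c\ge2$,
$$\sum_{n\le N}s_n^{-r}\le\int_\ell^\infty t^{-2r}\,dt\le\ell^{1-2r}\le2^{-r}\le\delta/2.$$
The probability that the guard fires at any length is at most $r2^{-\ell/2}$. By (2), with probability at least $1-\delta$ the guard never fires and $z$ lies in none of $B_1,\ldots,B_N$.

Fix such a seed. The system $A_z$ agrees with $U_{A_z}$ up to length $N$, is never wrong there, and abstains on longer inputs. So it is accurate. For $|w|\le N$, all queries of $H$ lie in the range of agreement, and hence
$$H[A_z](w)=H^{U_{A_z}}(A_z,w)=U_{A_z}(w)=A_z(w).$$
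Thus $A_z$ is human-level for $H$ up to $N$. ∎

The freedom to choose $H$ has two consequences.

- The reasoner may include any fixed accurate polynomial-time system as a subroutine. Then $A_z$ inherits its abilities up to length $N$.
- The reasoner may make statistical assumptions about the seed. For example, the proof checker may take as an axiom that the seed cannot be compressed by more than $2\ell$ bits. This axiom is false for less than a $2^{-2\ell}$ fraction of seeds, so (1) still holds.

### 3.4 Necessity of the hypothesis

Statement 2 of Theorem 1.5 contains statement 3. The following argument completes the equivalence.

**Proof that statement 3 implies statement 1.** Let $L$ be planning, and apply Lemma 3.2 to $M_0$. The language
$$\{(u,1^s):\mathrm{Cert}_{M_0}(u,s)\text{ outputs “accept”}\}$$
is in $\mathsf{PSPACE}$. Let $x(u,j)$ be the image of $(u,1^{2^j})$ under a reduction from this language to $L$. Since $\mathrm{Cert}_{M_0}$ never reports an incorrect value, this is a translation. Take $H_0$ and $a$ from Lemma 3.1, and let $k\ge1$ be the constant that statement 3 provides for $H_0$.

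Put $\beta=1/(4ak)$ and $\gamma=\beta/(2a)$. Given $m$, set $N=2^{\lfloor\beta m\rfloor}$ and $j=\lfloor\gamma m\rfloor$, and let $A$ be the system provided for this $N$. For every sufficiently large $m$,
$$a(|A|+j+1)\le m,\qquad(m+2^j)^a\le N,\qquad(N+\log N)^k\le2^{m/a}.$$

By the first inequality, Lemma 3.1 gives a string $u\in\{0,1\}^m$. By the second, $|w(u,j)|\le N$, so $A$ agrees with $H_0[A]$ on this input and outputs $0$. By the third, it does so within $2^{m/a}$ steps. Hence $M_0$ accepts $u$.

However, $L(x(u,j))=0$, so $\mathrm{Cert}_{M_0}(u,2^j)$ does not output "accept". It must fail. By Lemma 3.2, $\mathrm{Tab}_{M_0}$ has no QBF-circuit of size at most $2^{\lfloor\gamma m\rfloor}$ at any length $m'$ with $\lfloor m'/b\rfloor=m$. This holds for all large $m$, so Lemma 3.3 gives the time–space hypothesis. ∎

## 4 Possibility Result without Supplied Arguments

We now require the system to find arguments itself. We model a person's method of finding them as a program $h$. One system competes with all such methods.

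**Theorem 4.1.** *Assume the time–space hypothesis. Let $L\in\mathsf{PSPACE}$ and let $H$ be a non-consulting trusting reasoner. For every $N\ge2$ there is an accurate system $A^*$ of length $O(\log N)$ with the following property. Suppose a program $h$, given $A^*$ and $x$, finds within $t$ steps an argument $\pi$ such that $|\langle x,\pi\rangle|\le N$ and $H[A^*](\langle x,\pi\rangle)\ne\bot$. Then $A^*$ solves $x$, with no argument, in time $2^{O(|h|)}(t+|x|+\log N)^{O(1)}$.*

*Proof.* We use Levin's (1973) universal search. For a string $e$, let $e^*$ be the program that ignores its argument and interleaves the following computations on the instance $x$. Half of its steps go to an exhaustive algorithm for $L$. For each program $h$, a $2^{-2|h|-2}$ share goes to computing $\pi=h(e^*,x)$ and then running $e$ on $\langle x,\pi\rangle$. It returns the first bit that any of these computations produces.

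If $e$ is an accurate system, so is $e^*$. Therefore $H'(e,w)=H(e^*,w)$ is a trusting reasoner. Let $A$ be the system that Theorem 1.5 gives for $H'$. Then $A^*$ is accurate, has length $O(\log N)$, and satisfies $A(w)=H[A^*](w)$ for $|w|\le N$. For $h$ as in the statement, the computation assigned to $h$ produces a bit within $(t+|x|+\log N)^{O(1)}$ of its own steps. Accounting for its share and for the simulation overhead gives the bound. ∎

## 5 Possibility Result for All Input Lengths

Suppose that the system and the reasoner share a public, infinite, read-only tape $\rho$, which both read sequentially. In this setting $H$ is *trusting* if, for every $\rho$, the accuracy of $A$ with tape $\rho$ implies the accuracy of $H[A]$ with tape $\rho$.

**Theorem 5.1.** *Assume the time–space hypothesis. For every $L\in\mathsf{PSPACE}$, every trusting $H$ and every $\delta>0$, there is one polynomial-time program $A$ with the following properties. On inputs of length $n$ it reads only the first $O(\log(n+1))$ bits of $\rho$. With probability at least $1-\delta$ over uniform $\rho$, it is accurate and agrees with $H[A]$ on every input.*

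*Proof.* Cut $\rho$ into blocks $y_0,y_1,\ldots$ of lengths $\ell_j=2^j\ell_0$, where $\ell_0$ is a large multiple of $C$. Put $N_j=2^{\ell_j/C}$ and $N_{-1}=0$. *Stage $j$* consists of the lengths $N_{j-1}<n\le N_j$. For $n$ in stage $j$, define $s_n$ and $K_n$ as in Section 3.3, with $\ell=\ell_j$ and $N=N_j$. The guard fires at $n$ if $y_j\in K_n$.

The program $A$ abstains on $w$ if the guard fires at some length at most $|w|$. Otherwise it returns $U_A(w)$, computed with tape $\rho$. For $n$ in stage $j$ we have $\ell_j\le\max(\ell_0,2C\log n)$, which gives the bounds on time and on tape access.

Let $B_n$ be the set of tapes for which $U_A$ is first wrong at length $n$. Fix $n$ in stage $j$, and fix values of $y_0,\ldots,y_{j-1}$ that do not fire the guard. Let $Q$ be the set of values of $y_j$ that can be continued to a tape in $B_n$.

On inputs of length at most $n$, the computation of $U_A$ reads a number of tape bits polynomial in $n+|A|$. We can enumerate these bits in polynomial space. Thus every shift of $Q$ is decided by a polynomial-space test that depends only on $H$ and $L$, when it is given $A$, $1^n$, the earlier blocks and the shift. These data have length $O(n+\ell_j)$ once $\ell_0$ is large. As before, we choose $c\ge2$ from this test, then $C$, and then $\ell_0$. This ensures that the first inequality in (2) holds in every stage, and that every shift of $Q$ has a QBF-circuit of size at most $s_n$.

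If $Q$ met $K_n$, there would be a tape in $B_n$ on which the guard first fires at $n$. By the proof of Lemma 3.6, $H$ would not be trusting. So $Q$ avoids $K_n$, and by Theorem 3.4 it has density at most $1/s_n\le(n+\ell_0)^{-2}$. Averaging over the earlier blocks, the probability that the guard ever fires or that some $B_n$ occurs is at most
$$\sum_{j\ge0}2^{-\ell_j/2}+\sum_{n\ge1}(n+\ell_0)^{-2}.$$
This is at most $\delta$ for large $\ell_0$. On every other tape, $A=U_A=H[A]$ and no output is wrong. ∎

## 6 Discussion

The conflict between accuracy, trust and human-level reasoning depends on the task. It is unavoidable for $\mathsf{EXP}$-hard tasks. For $\mathsf{PSPACE}$ it can be avoided, in the sense of Theorem 1.5, exactly when the time–space hypothesis holds. We close with some comments on the scope of this result.

- *Consistency with Gödel's theorem.* The accuracy of $A_z$ says something about all proofs of length $n$ only if the guard has not fired by then. A person can check this by running the guard, or by watching the system answer at length $n$. Both checks make the person's argument longer than $n$. The system does accept every proof, but the person has no short way to establish that it does.

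- *What the person may assume.* The background theory can be any sound theory whose proofs are checkable in polynomial time, but it is fixed before the system is built. Adding the soundness of that theory gives a new reasoner, and calls for a new system. Our results also do not cover a person who simply assumes that the guard never fires. That assumption is usually true, but it fails too often for condition (1).

- *What remains open.* We do not know whether the time–space hypothesis yields one finite program, with no public tape, that works at all lengths. For this reason our theorems do not settle the asymptotic conjectures on finite consistency and jump operators. The polynomial overhead is also large, and we have not tried to optimize it.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 3.2

Write the computation of $M$ on $u\in\{0,1\}^m$, for $m\ge1$, as the usual table whose rows are configurations, with the halting configuration repeated. Choose an integer $q$ so that $qm$ bits suffice to index a row, a column, or a bit within a cell. Put $b=3q+1$.

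For a string of length $m'$, let $m=\lfloor m'/b\rfloor$, and parse its first $bm$ bits as $u$ followed by these three indices. The string belongs to $\mathrm{Tab}_M$ if $m\ge1$ and the indexed bit exists and equals $1$. Running $M$ shows that $\mathrm{Tab}_M\in\mathsf E$.

The algorithm $\mathrm{Cert}_M(u,s)$ enumerates all QBF-circuits of size at most $s$, for each of the $b$ lengths $m'$ with $\lfloor m'/b\rfloor=|u|$. Fixing $u$, and setting the unused inputs to zero, makes each circuit describe a table. The algorithm checks that the first row is the initial configuration on $u$, and that every later cell follows from its neighbors in the preceding row. If a circuit passes, it reads the result from the last row. If none passes, it fails.

By induction on rows, only the true table passes, which gives item 1. A circuit for $\mathrm{Tab}_M$ describes the true table, which gives item 2. The algorithm stores one circuit and a constant number of indices, and it evaluates QBF gates in space polynomial in $s$. This gives the space bound. ∎

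### A.2 Proof of Lemma 3.3

Suppose that $K$ and a rational $\epsilon$ witness the time–space hypothesis, and let $M$ decide $K$ in time $2^{O(m)}$. On $u\in\{0,1\}^m$, run $\mathrm{Cert}_M(u,s)$ with $s=2^{\lfloor\epsilon m/(2d)\rfloor}$, and reject if it fails. This algorithm uses space $O(2^{\epsilon m})$. At every large length it must therefore err on some $u$, and it can err only when $\mathrm{Cert}_M$ fails. By Lemma 3.2, at every large length $m'$ the language $\mathrm{Tab}_M$ requires QBF-circuits of size greater than $2^{\lfloor\epsilon\lfloor m'/b\rfloor/(2d)\rfloor}$. This is the required lower bound.

Conversely, suppose that $K\in\mathsf E$ requires QBF-circuits of size greater than $2^{\alpha m}$ at all large lengths. The language
$$\{(V,u,1^s):\text{the machine }V\text{ accepts }u\text{ within space }s\}$$
is in $\mathsf{PSPACE}$, so it has QBF-circuits of size $O((|V|+|u|+s)^{d_0})$ for an absolute constant $d_0$. Put $\epsilon=\alpha/(2d_0)$. Every algorithm using space $O(2^{\epsilon m})$ then has QBF-circuits of size $O(2^{\alpha m/2})$. It can therefore decide $K$ at only finitely many lengths, and the time–space hypothesis holds. ∎
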